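\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}
\setlist[enumerate,1]{label={\rm(\roman*)},itemsep=0pt}
\newcommand{\XX}{\mathcal X}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\om}{\underline{\omega}}
\newcommand{\zeroun}{\left]0,1\right[}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
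\numberwithin{equation}{section}

\begin{document}
\title{\sffamily Block Updates for Composite Fixed Point Problems\\
in Normed Spaces: Convergence and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Combettes and Glaudin solve composite fixed point problems for
averaged operators in Hilbert spaces by re-evaluating one block of
operators per iteration. We remove the Hilbertian structure from
their theorem and determine how fast block updates can be. Each
activation sequence is assigned an explicit clock $(h_n)_{n\in\NN}$.
In every normed space, the residual of their method is
$O(1/\sqrt{h_n})$, with a constant that does not depend on the number
of operators, on their weights, or on the order of activation.
An anchoring term driven by the clock improves this to $O(1/h_n)$,
makes averagedness unnecessary, and gives strong convergence in
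uniformly smooth spaces. The order $1/h_n$ is optimal among all
deterministic methods, for every activation sequence. The
nonstationary, inexact convergence theorem is itself extended to
uniformly convex spaces and to unbounded waiting times.
\end{abstract}

\section{Introduction}

In all that follows, $\XX$ is a real normed space with identity
$\Id$. A $1$-Lipschitzian operator from $\XX$ to $\XX$ is called
nonexpansive. Given $\alpha\in\zeroun$, an operator is
$\alpha$-averaged if it has the form $(1-\alpha)\Id+\alpha R$ with
$R$ nonexpansive. Our subject is the following problem.

\begin{problem}
\label{prob:1}
Let $I=\{1,\ldots,m\}$, let $(\omega_i)_{i\in I}$ be strictly
positive numbers that add up to $1$, and let $T_0,\ldots,T_m$ be
nonexpansive operators on $\XX$. Set
$T=T_0\circ\sum_{i\in I}\omega_iT_i$. Find a point in $F=\Fix T$.
\end{problem}

Much is known when $T$ is evaluated in full at each step. If $T$ is
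averaged and $F\neq\varnothing$, the residuals $\|x_n-Tx_n\|$ of its
iterates tend to $0$ \cite{Ishi76}, and they are $O(1/\sqrt n)$ in
every normed space \cite{Bail96,Comi14}. The iterates converge weakly
in uniformly convex Banach spaces with a Fr\'echet differentiable
norm \cite{Reic79}. Halpern's anchored iteration \cite{Halp67}
converges strongly in uniformly smooth spaces \cite{Shio97,Xu02} and
has residuals $O(1/n)$ \cite{Saba17}, which is the optimal order
\cite{Cont23,Park22}.

For large $m$, one would rather evaluate only the operators in a
block $I_n\subset I$ at iteration $n$. To this end, Combettes and
Glaudin \cite{CG21} introduced the following method, in which $x_0$
and $(t_{i,-1})_{i\in I}$ are arbitrary, $T_{i,n}$ stands in for
$T_i$, and $e_{i,n}$ is an error:
\begin{equation}
\label{e:alg}
\begin{array}{l}
\text{for}\;n=0,1,\ldots\\
\left\lfloor
\begin{array}{ll}
t_{i,n}=T_{i,n}x_n+e_{i,n}&(i\in I_n)\\
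t_{i,n}=t_{i,n-1}&(i\in I\smallsetminus I_n)\\
x_{n+1}=T_{0,n}\big(\sum_{i\in I}\omega_it_{i,n}\big)+e_{0,n}.
\end{array}
\right.
\end{array}
\end{equation}
Their main result \cite[Theorem~3.1]{CG21} gives weak, strong, and
linear convergence criteria when $\XX$ is a Hilbert space, the
operators are uniformly averaged, and there is an integer $K\geq1$
such that
\begin{equation}
\label{e:K}
(\forall n\in\NN)\quad I_n\cup\cdots\cup I_{n+K-1}=I.
\end{equation}
It provides a rate only if one of the operators is a Banach
contraction.

The closest quantitative results also rely on a scalar product. For
proximal gradient operators on a Euclidean space, \eqref{e:alg} is a
form of the Finito/MISO method \cite{Defa14,Mair15}. In that setting,
Mishchenko, Iutzeler, and Malick \cite{Mish20} allow unbounded delays
and count progress in epochs; with such delays, they prove
convergence of the iterates if the minimizer is unique. Huang, Yuan,
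Mao, and Yin \cite{Huan21} obtain a residual of order
$\sqrt{(1+\ln m)/k}$ after $k$ cyclic passes of a damped variant.
Accelerated methods for cocoercive operators in Euclidean spaces are
available under random sampling \cite{Cai24} and under bounded delays
\cite{Nguy25}.

We work without a scalar product and without \eqref{e:K}. Time is
measured by a \emph{clock} $(h_n)_{n\in\NN}$ that is computed from the
blocks and the weights alone. It satisfies $h_n=n$ under full
activation and $h_n\geq n/K$ under \eqref{e:K}. Our results are the
following.
\begin{itemize}[itemsep=0pt]
\item
Theorem~\ref{t:1} extends \cite[Theorem~3.1]{CG21}, with variable
operators and errors, to uniformly convex Banach spaces. Its weak
convergence statement covers the spaces $L^p$, $1<p<+\infty$.
\item
Theorem~\ref{t:2} shows that, for fixed averaged operators, the
residual of \eqref{e:alg} is $O(1/\sqrt{h_n})$ in every normed space.
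The constant involves neither $m$, nor the weights, nor the blocks.
Problems without solutions are covered too.
\item
Theorem~\ref{t:3} shows that one particular choice of $T_{0,n}$ in
\eqref{e:alg} gives the bound $12\delta/(h_n+3)$ for merely
nonexpansive operators, where $\delta$ is the initial error. By
Theorem~\ref{t:4}, no deterministic method using the same blocks can
guarantee less than $\delta/(h_n+1)$. Thus the clock determines the
worst-case accuracy attainable with any given activation sequence to
within a factor $12$.
\end{itemize}
Section~\ref{sec:2} introduces the clock and proves the estimate
behind Theorem~\ref{t:2}. The four theorems are in
Section~\ref{sec:3}, and Section~\ref{sec:4} contains applications.

\medskip
\noindent{\bfseries Notation.}
We set $\om=\min_{i\in I}\omega_i$ and, for $J\subset I$,
$\omega(J)=\sum_{i\in J}\omega_i$. The symbol $\sum_i$ stands for
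$\sum_{i\in I}$, and $d_C$ is the distance to a set $C$. The resolvent
of a set-valued operator $A$ is $J_A=(\Id+A)^{-1}$ and its set of
zeros is $\zer A$. The space $\XX$ has Opial's property if
$\liminf\|y_n-y\|<\liminf\|y_n-z\|$ whenever $y_n\rightharpoonup y$
and $z\neq y$.

\section{The clock of a control}
\label{sec:2}

The analysis of \cite{CG21} rests on concentrating arrays. We use the
following objects instead. The sweeps are the analogue of the epochs
of \cite{Mish20}.

\begin{definition}
\label{d:1}
A \emph{control} is a sequence $(I_n)_{n\in\NN}$ of nonempty subsets
of $I$. For $i\in I$ and $n\in\NN$, set
$\ell_i(n)=\max(\{0\}\cup\{j\leq n\mid i\in I_j\})$. For strictly
positive integers named $a$ and $b$, we abbreviate
$a_i=\ell_i(a-1)$ and $b_i=\ell_i(b-1)$. The \emph{clock} of the
control is given by
\begin{equation}
\label{e:clock}
h_0=0\quad\text{and}\quad(\forall a\geq1)\quad
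h_a=1+\sum_i\omega_ih_{a_i}.
\end{equation}
The control is \emph{fair} if each $i\in I$ lies in infinitely many
blocks. In that case, $\NN$ is partitioned into consecutive finite
intervals $N_0,N_1,\ldots$, called \emph{sweeps}, each being in turn
as short as possible subject to $\bigcup_{n\in N_k}I_n=I$.
\end{definition}

\begin{lemma}
\label{l:1}
Let $(I_n)_{n\in\NN}$ be a control, which is assumed to be fair in
{\rm\ref{l:1iii}--\ref{l:1v}}, and let $k\in\NN$.
\begin{enumerate}
\item
\label{l:1i}
$h_1=1$ and, for every $a\geq1$,
$h_{a+1}-h_a=\sum_{i\in I_a}\omega_i(h_a-h_{a_i})\in[0,1]$.
\item
\label{l:1ii}
If $a\geq b\geq1$ and $i\in I$, then $a_i=b_i$ or $b_i<b\leq a_i<a$.
\item
\label{l:1iii}
If $a\in N_{k+1}$, then $\{a_i\}_{i\in I}\subset N_k\cup N_{k+1}$.
Moreover, there exist $j\in I$ and $l\in N_k$ such that $a_j=l$ for
every $a\in N_{k+1}$.
\item
\label{l:1iv}
Let $\rho\in[0,1]$, let $\varepsilon\geq0$, and let
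$(\xi_n)_{n\in\NN}$ be nonnegative numbers such that
$\xi_a\leq\rho\sum_i\omega_i\xi_{a_i}+\varepsilon$ for every
$a\in N_{k+1}$. Then
$\max_{N_{k+1}}\xi\leq\rho\max_{N_k}\xi+\varepsilon/\om$.
\item
\label{l:1v}
$\min_{N_k}h\geq k$ and $\max_{N_{k+1}}h\leq\max_{N_k}h+1/\om$.
\item
\label{l:1vi}
$h_n\to+\infty$ if and only if the control is fair.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:1i}: We have $\ell_i(a)=a$ if $i\in I_a$, and $\ell_i(a)=a_i$
otherwise. This gives the identity and, by induction, the
monotonicity of $h$. The upper bound follows from
$\sum_i\omega_i(h_a-h_{a_i})=1$.

\ref{l:1ii}: The second case occurs if
$i\in I_b\cup\cdots\cup I_{a-1}$, and the first occurs otherwise.

\ref{l:1iii}: Each index is activated during $N_k$. By minimality of
$N_{k+1}$, some index $j$ is activated in $N_{k+1}$ only at its last
element.

\ref{l:1iv}: Set $M=\max_{N_k}\xi$ and $M'=\max_{N_{k+1}}\xi$. If
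$M'\leq M$, then $M'\leq\rho M+\varepsilon$. If not, \ref{l:1iii}
gives $M'\leq\rho\omega_jM+(1-\omega_j)M'+\varepsilon$.

\ref{l:1v}: By \ref{l:1i} and \ref{l:1iii},
$\min_{N_{k+1}}h\geq1+\min_{N_k}h$. For the second claim, apply
\ref{l:1iv} to $h$.

\ref{l:1vi}: Fairness suffices by \ref{l:1v}. Without it, there exist
$j$ and $l$ such that $a_j=l$ for all large $a$. Then
$h_a\leq1+\omega_jh_l+(1-\omega_j)h_a$, so $h$ is bounded.
\end{proof}

\begin{example}
\label{ex:1}
The clock admits the following lower bounds.
\begin{enumerate}
\item
\label{ex:1i}
If $\sum_i\omega_i(a-a_i)\leq\tau$ for every $a\geq1$, then
$h_n\geq n/\tau$. One can take $\tau=K$ under \eqref{e:K}, and
$\tau=(m+1)/2$ for the cyclic control $I_n=\{1+(n\bmod m)\}$ with
equal weights.
\item
\label{ex:1ii}
If the blocks are random and, conditionally on the past, each index
is selected with probability at least $p$, then $h_n\geq pn/2$ with
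probability at least $1-e^{-pn/8}$.
\end{enumerate}
\end{example}
\begin{proof}
\ref{ex:1i} follows from \eqref{e:clock} by induction. In
\ref{ex:1ii}, Lemma~\ref{l:1}\ref{l:1i} shows that the increments of
$h$ lie in $[0,1]$ and have conditional mean at least $p$. Since
$e^{-t}\leq1-5t/8$ on $[0,1]$, we get
$\mathsf Ee^{-h_n}\leq e^{-5pn/8}$, and Markov's inequality applies.
\end{proof}

The next result is our substitute for Hilbertian energy estimates. As
in \cite{Bail96,Comi14}, we bound the distances between all pairs of
iterates, here by a two-index recursion in the spirit of Crandall and
Liggett \cite{Cran71}. The recursion depends on the whole control. The
main point of the proof is that the cubic change of time \eqref{e:w}
produces a majorant for it, whatever the control.

\begin{proposition}
\label{p:1}
Let $(I_n)_{n\in\NN}$ be a control and let $\beta\in\zeroun$. For
every $i\in I$, let $R_i\colon\XX\to\XX$ be nonexpansive and let
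$s_{i,0}\in\XX$. For $a\geq1$, set
\begin{equation}
z_a=\sum_i\omega_is_{i,a_i}\quad\text{and}\quad
(\forall i\in I)\quad s_{i,a}=\beta z_a+(1-\beta)R_iz_a.
\end{equation}
Suppose that $\Delta>0$ and $\nu\geq0$ satisfy
\begin{equation}
\label{e:growth}
(\forall i\in I)(\forall a\geq b\geq0)\quad
\|s_{i,a}-s_{i,b}\|\leq\Delta+\nu(h_a-h_b).
\end{equation}
Then, for every $a\geq1$,
$\sum_i\omega_i\|s_{i,a}-s_{i,a_i}\|\leq\nu+3\Delta/\sqrt{\beta h_a}$.
\end{proposition}
\begin{proof}
\emph{Step 1: the change of time.}
Set $\gamma=7/\beta$, $c=4\gamma$, and
$w_0=(\gamma^3-c\gamma)^{1/3}>0$. The function $t\mapsto t^3-ct$ is an
increasing bijection from $[\sqrt c,+\infty[$ onto $[0,+\infty[$. We
may therefore define $w_a\geq\sqrt c$ by
\begin{equation}
\label{e:w}
(\forall a\geq1)\quad w_a^3-cw_a=\sum_i\omega_iw_{a_i}^3.
\end{equation}
Then $w_1=\gamma\geq7$, and $w_1-w_0\geq4/3$ because
$w_1^3-w_0^3=4w_1^2$. Since each $\ell_i$ is nondecreasing, so is $w$,
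by induction. The inequality $3w_at^2\leq2t^3+w_a^3$, valid for
$t\geq0$, and \eqref{e:w} yield
$\sum_i\omega_iw_{a_i}^2\leq w_a^2-2c/3$. Comparing with
\eqref{e:clock}, we obtain
\begin{equation}
\label{e:wh}
(\forall n\in\NN)\quad w_n^2\geq2ch_n/3.
\end{equation}

\emph{Step 2: the recursion.}
Set $\varphi(t)=t(4-t)/3$ and $\psi(t)=\varphi(\min\{t,1\})$. Note
that $\psi=1$ on $[1,+\infty[$ and $\psi\leq\varphi$ on $[0,3]$. We
prove by induction on $a+b$ that
\begin{equation}
\label{e:claim}
(\forall a\geq b\geq1)\quad
E(a,b):=\frac{\|z_a-z_b\|-\nu(h_a-h_b)}{\Delta}\leq\psi(w_a-w_b).
\end{equation}
This is clear if $a=b$, so let $a>b$ and set
\begin{equation}
A=w_a,\quad g=w_a-w_b,\quad p_i=w_a-w_{a_i},\quad q_i=w_b-w_{b_i}.
\end{equation}
Since $h_a-h_b=\sum_i\omega_i(h_{a_i}-h_{b_i})$, \eqref{e:growth}
gives $E(a,b)\leq1$. We may thus assume that $g<1$. Split $I$ into
\begin{equation}
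J_1=\{i\mid a_i=b_i\},\quad
J_2=\{i\notin J_1\mid w_b^3-w_{b_i}^3\geq3A^2\},\quad
J_3=I\smallsetminus(J_1\cup J_2).
\end{equation}
By Lemma~\ref{l:1}\ref{l:1ii}, every $i\notin J_1$ satisfies
$b_i<b\leq a_i<a$, and hence $p_i\leq g$. Furthermore,
\begin{equation}
\label{e:J3}
(\forall i\in J_3)\quad b_i\geq1\quad\text{and}\quad g+q_i\leq3.
\end{equation}
Indeed, $t\mapsto t^3-3(t+1)^2$ increases on $[7,+\infty[$ and
$A<w_b+1$, so that $b_i=0$ would give
$w_b^3-w_{b_i}^3-3A^2\geq4\gamma^2-3(\gamma+1)^2>0$. Likewise,
$g+q_i>3$ would give
$w_b^3-w_{b_i}^3-3A^2\geq(A-1)^3-(A-3)^3-3A^2=3A^2-24A+26>0$, since
$A\geq7$.

Adding $\beta\omega(J_3)(z_a-z_b)$ to both sides of
$z_a-z_b=\sum_{i\notin J_1}\omega_i(s_{i,a_i}-s_{i,b_i})$ yields
\begin{multline}
\big(1+\beta\omega(J_3)\big)(z_a-z_b)
=\sum_{i\in J_2}\omega_i(s_{i,a_i}-s_{i,b_i})\\
+\sum_{i\in J_3}\omega_i\big((1-\beta)(R_iz_{a_i}-R_iz_{b_i})
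+\beta(z_{a_i}-z_b)+\beta(z_a-z_{b_i})\big).
\end{multline}
The same identity holds with each of $z_n$, $s_{i,n}$, and $R_iz_n$
replaced by $h_n$. Take norms in the first identity and subtract $\nu$
times the second. Using \eqref{e:growth} on $J_2$, we get
\begin{multline}
\big(1+\beta\omega(J_3)\big)E(a,b)\\
\leq\omega(J_2)+\sum_{i\in J_3}\omega_i
\big((1-\beta)E(a_i,b_i)+\beta E(a_i,b)+\beta E(a,b_i)\big).
\end{multline}
By the induction hypothesis and \eqref{e:J3}, it follows that
$(1+\beta\omega(J_3))(E(a,b)-\varphi(g))\leq\sum_i\omega_i\Gamma_i$,
where $\Gamma_i=-\varphi(g)$ on $J_1$, $\Gamma_i=1-\varphi(g)$ on
$J_2$, and, on $J_3$,
\begin{equation}
\Gamma_i=(1-\beta)\varphi(g-p_i+q_i)+\beta\varphi(g-p_i)
+\beta\varphi(g+q_i)-(1+\beta)\varphi(g).
\end{equation}
It remains to show that $\sum_i\omega_i\Gamma_i\leq0$.

\emph{Step 3: a termwise bound.}
Set
\begin{equation}
\mu_i=\frac{(w_b^3-w_{b_i}^3)-(w_a^3-w_{a_i}^3)+cg}{3A^2}.
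\end{equation}
By \eqref{e:w}, $\sum_i\omega_i\mu_i=0$. It is therefore enough to
check that $\Gamma_i\leq\varphi'(g)\mu_i$ for every $i$. We shall use
that $\varphi$ is concave, that $\varphi'(g)>0$, and that
$w_a^3-w_{a_i}^3\leq3A^2p_i$.

If $i\in J_1$, then $\mu_i\geq(w_b^3-w_a^3)/(3A^2)\geq-g$, while
$\Gamma_i=\varphi(0)-\varphi(g)\leq-g\varphi'(g)$.

If $i\in J_2$, then $\mu_i\geq1-p_i\geq1-g$, while
$\Gamma_i=\varphi(1)-\varphi(g)\leq(1-g)\varphi'(g)$.

If $i\in J_3$, expanding the quadratic $\varphi$ at $g$ gives
$\Gamma_i\leq\varphi'(g)(q_i-p_i)-\beta q_i^2/3$. On the other hand,
\begin{equation}
\frac{w_b^3-w_{b_i}^3}{3A^2}
=\int_g^{g+q_i}\Big(1-\frac tA\Big)^2dt
\geq q_i-\frac{2gq_i+q_i^2}{A}.
\end{equation}
Since $2q_i/A\leq c/(3A^2)+3q_i^2/c$, we deduce that
\begin{equation}
q_i-p_i-\mu_i\leq\frac{q_i^2}{A}
+g\Big(\frac{2q_i}{A}-\frac{c}{3A^2}\Big)
\leq q_i^2\Big(\frac1A+\frac{3g}{c}\Big).
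\end{equation}
Finally,
$3\varphi'(g)(1/A+3g/c)=(4-2g)(1/A+3g/c)\leq4/\gamma+6/c<\beta$.
Hence $\Gamma_i\leq\varphi'(g)\mu_i$ in this case too, and
\eqref{e:claim} is proved.

\emph{Step 4: conclusion.}
Let $a\geq1$ and keep the notation $A$ and $p_i$. For every $i\in I$,
\begin{equation}
\label{e:last}
\|s_{i,a}-s_{i,a_i}\|\leq\nu(h_a-h_{a_i})+\Delta\psi(p_i).
\end{equation}
If $a_i\geq1$, this follows from \eqref{e:claim} and nonexpansiveness.
If $a_i=0$, it is \eqref{e:growth}, because $p_i\geq4/3$. Since
$A\geq4$,
\begin{equation}
\psi(p_i)=\frac43\int_0^{\min\{p_i,1\}}\Big(1-\frac t2\Big)dt
\leq\frac43\int_0^{p_i}\Big(1-\frac tA\Big)^2dt
=\frac{4(A^3-w_{a_i}^3)}{9A^2}.
\end{equation}
Thus, by \eqref{e:w} and \eqref{e:wh},
$\sum_i\omega_i\psi(p_i)\leq4c/(9A)\leq(4/9)\sqrt{42/(\beta h_a)}
\leq3/\sqrt{\beta h_a}$. We conclude by averaging \eqref{e:last}.
\end{proof}

\section{Solving Problem~\ref{prob:1} beyond Hilbert spaces}
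\label{sec:3}

We begin with \eqref{e:alg} in full generality.

\begin{assumption}
\label{a:1}
The control is fair, $\alpha\in\zeroun$, and $T_{i,n}$ is
$\alpha$-averaged for every $n\in\NN$ and every $i\in\{0\}\cup I_n$.
In addition:
\begin{enumerate}[label={\rm[\alph*]}]
\item
\label{a:1a}
$\sum_{k\in\NN}\max_{n\in N_k}\max_{i\in\{0\}\cup I_n}\|e_{i,n}\|
<+\infty$.
\item
\label{a:1b}
For all large $n$, $\varnothing\neq F\subset
\Fix(T_{0,n}\circ\sum_i\omega_iT_{i,\ell_i(n)})$.
\item
\label{a:1c}
The following holds for some $x\in F$. For large $n$ and $i\in I_n$,
set
\begin{equation}
\label{e:U}
U_{i,n}y=T_{i,n}(y+x)-T_{i,n}x\quad\text{and}\quad
U_{0,n}y=T_{0,n}\Big(y+\sum_{j\in I}\omega_jT_{j,\ell_j(n)}x\Big)-x.
\end{equation}
Set $W_k=N_k\cup\cdots\cup N_{k+3}$ and
$W_{i,k}=\{n\in W_k\mid i\in\{0\}\cup I_n\}$. Whenever
$i\in\{0\}\cup I$, $(v_s)_{s\in\NN}$ is bounded, and
$\operatorname{card}W_{k_s}\to+\infty$,
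\begin{equation}
\min_{n\in W_{i,k_s}}\|v_s-U_{i,n}v_s\|\to0
\quad\Rightarrow\quad
\max_{n\in W_{i,k_s}}\|v_s-U_{i,n}v_s\|\to0.
\end{equation}
\end{enumerate}
\end{assumption}

Condition \ref{a:1c} asks that, near very long sweeps, the successive
versions of an operator have the same approximate fixed points once
they are centered at a solution. It is vacuous under \eqref{e:K} and
trivially true if the operators do not vary.

\begin{theorem}
\label{t:1}
Let $\XX$ be a uniformly convex Banach space, suppose that
Assumption~\ref{a:1} holds, and let $(x_n)_{n\in\NN}$ be generated by
\eqref{e:alg}. Let $x\in F$ and let $i$ and $j$ be in $I$. Then:
\begin{enumerate}
\item
\label{t:1i}
$(\|x_n-x\|)_{n\in\NN}$ converges.
\item
\label{t:1ii}
$x_{\ell_i(n)}-T_{i,\ell_i(n)}x_{\ell_i(n)}+T_{i,\ell_i(n)}x-x\to0$.
\item
\label{t:1iii}
$T_{i,\ell_i(n)}x_{\ell_i(n)}-T_{i,\ell_i(n)}x
-T_{j,\ell_j(n)}x_{\ell_j(n)}+T_{j,\ell_j(n)}x\to0$.
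\item
\label{t:1iv}
$x_{\ell_i(n)}-x_n\to0$.
\item
\label{t:1v}
$x_n-T_{0,n}(\sum_{l\in I}\omega_lT_{l,\ell_l(n)}x_n)\to0$.
\item
\label{t:1vi}
Suppose that $F$ contains all the weak sequential cluster points of
$(x_n)_{n\in\NN}$. If $\XX$ has Opial's property or a Fr\'echet
differentiable norm, then $(x_n)_{n\in\NN}$ converges weakly to a
point in $F$. If $(x_n)_{n\in\NN}$ has a strong cluster point, then it
converges strongly to a point in $F$.
\item
\label{t:1vii}
Suppose that there are no errors and that, for large $n$ and
$l\in\{0\}\cup I_n$, $T_{l,n}$ has Lipschitz constant
$\rho_l\in\left]0,1\right]$, where
$\rho=\rho_0\sum_{l\in I}\omega_l\rho_l<1$. Then $F=\{x\}$ and
$\max_{n\in N_k}\|x_n-x\|=O(\rho^k)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Uniform convexity will be used in the following form. For
$t\in\zeroun$ and $M\geq0$,
\begin{equation}
\label{e:uc}
\begin{cases}
\limsup\|u_s\|\leq M,\;\limsup\|v_s\|\leq M\\
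\|tu_s+(1-t)v_s\|\to M
\end{cases}
\quad\Rightarrow\quad u_s-v_s\to0.
\end{equation}

\emph{Step 1: centering.}
Let $x$ be any point in $F$. The operators in \eqref{e:U} are
$\alpha$-averaged and they fix $0$. Set $y_n=x_n-x$ and, for large $n$,
$u_{i,n}=U_{i,\ell_i(n)}y_{\ell_i(n)}$ and
$u_n=\sum_i\omega_iu_{i,n}$. Then
\begin{equation}
\label{e:y}
y_{n+1}=U_{0,n}u_n+d_n,\quad\text{where}\quad
\|d_n\|\leq\|e_{0,n}\|+\sum_i\omega_i\|e_{i,\ell_i(n)}\|,
\end{equation}
and therefore
\begin{equation}
\label{e:chain}
\|y_{n+1}\|-\|d_n\|\leq\|U_{0,n}u_n\|\leq\|u_n\|
\leq\sum_i\omega_i\|u_{i,n}\|\leq\sum_i\omega_i\|y_{\ell_i(n)}\|.
\end{equation}
By \ref{a:1a} and Lemma~\ref{l:1}\ref{l:1iii}, the numbers
$\eta_k=\max\{\|d_n\|\mid n+1\in N_{k+1}\}$ are summable.
Lemma~\ref{l:1}\ref{l:1iv} shows that $M_k=\max_{n\in N_k}\|y_n\|$
satisfies $M_{k+1}\leq M_k+\eta_k/\om$ for large $k$. Hence
$M_k\to M:=\limsup\|y_n\|<+\infty$.

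\emph{Step 2: extremal sequences.}
Call a sequence of integers $q_s\to+\infty$ extremal if
$\|y_{q_s+1}\|\to M$. For instance, if $p_k+1\in N_k$ is chosen so
that $\|y_{p_k+1}\|=M_k$, then $(p_k)$ is extremal. Along an extremal
sequence, \eqref{e:chain} forces each of $\|U_{0,n}u_n\|$, $\|u_n\|$,
$\|u_{i,n}\|$, and $\|y_{\ell_i(n)}\|$ to tend to $M$. Write each
centered operator as $(1-\alpha)\Id+\alpha R$, where $R$ is
nonexpansive and $R0=0$. Applying \eqref{e:uc} to these decompositions
and to the average that defines $u_n$, we find that, along every
extremal sequence and for every $i\in I$,
\begin{equation}
\label{e:ext}
y_{\ell_i(n)}-u_{i,n}\to0,\quad u_{i,n}-u_n\to0,\quad
u_n-U_{0,n}u_n\to0,\quad y_{\ell_i(n)}-y_{n+1}\to0.
\end{equation}
Since $\ell_i(n)=n$ for $i\in I_n$, the last relation shows that
$(q_s-1)$ is extremal whenever $(q_s)$ is.

\emph{Step 3: if $x$ is the point given by \ref{a:1c}, then
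$\|y_n\|\to M$.}
Suppose instead that $q_s\to+\infty$ and $\sup_s\|y_{q_s+1}\|<M$.
Define $k_s$ by $q_s+1\in N_{k_s+2}$. If $\operatorname{card}W_{k_s}$
is bounded along a subsequence, then $p_{k_s+3}-q_s$ is a positive
constant along a further subsequence. By Step~2, that subsequence of
$(q_s)$ is extremal, which is impossible. Hence
$\operatorname{card}W_{k_s}\to+\infty$.

Write $p=p_{k_s+1}$ and $v_s=y_{p+1}$, so that $\|v_s\|\to M$. By
\eqref{e:ext} and nonexpansiveness,
\begin{equation}
\theta_s:=\max_{i\in I}\|y_{\ell_i(p)}-v_s\|\to0,\quad
v_s-U_{i,\ell_i(p)}v_s\to0,\quad v_s-U_{0,p}v_s\to0.
\end{equation}
Since $\ell_i(p)\in W_{i,k_s}$ and $p\in W_{0,k_s}$, \ref{a:1c} gives
$\max_{n\in W_{i,k_s}}\|v_s-U_{i,n}v_s\|\to0$ for every
$i\in\{0\}\cup I$. In view of \eqref{e:y}, there exist nonnegative
numbers $\varepsilon_s\to0$ such that
\begin{equation}
\|y_{n+1}-v_s\|\leq\sum_i\omega_i\|y_{\ell_i(n)}-v_s\|+\varepsilon_s
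\quad\text{whenever}\quad p<n\leq q_s.
\end{equation}
Here $\ell_i(n)$ either equals $\ell_i(p)$ or exceeds $p$. Induction
and \eqref{e:clock} therefore give
$\|y_n-v_s\|\leq\theta_s+\varepsilon_s(h_n-\min_{N_{k_s}}h)$ for all
$n\in\{\ell_i(p)\}_{i\in I}\cup\{p+1,\ldots,q_s+1\}$. By
Lemma~\ref{l:1}\ref{l:1v},
$\|y_{q_s+1}-v_s\|\leq\theta_s+3\varepsilon_s/\om\to0$. Thus
$\|y_{q_s+1}\|\to M$, a contradiction.

\ref{t:1i}: By Step~3 and \eqref{e:ext},
$\max_{i\in I}\|x_{\ell_i(n)}-x_{n+1}\|\to0$. Using the index $j$ of
Lemma~\ref{l:1}\ref{l:1iii}, we infer that
\begin{equation}
\label{e:diam}
D_k:=\operatorname{diam}\{x_n\mid n\in N_k\}\to0.
\end{equation}
Together with Step~1, this proves \ref{t:1i} for every $x\in F$.

\ref{t:1ii}--\ref{t:1v}: By \ref{t:1i}, \eqref{e:ext} holds along the
whole sequence, for every $x\in F$. Its first two relations give
\ref{t:1ii} and \ref{t:1iii}. The last one gives $x_{n+1}-x_n\to0$ and
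then \ref{t:1iv}. The vector in \ref{t:1v} has norm at most
$\|x_n-x_{n+1}\|+\sum_i\omega_i\|x_{\ell_i(n)}-x_n\|+\|d_n\|$.

\ref{t:1vi}: The claim on strong convergence follows from \ref{t:1i},
and so does the claim under Opial's property. Now let the norm be
Fr\'echet differentiable. We adapt the argument of \cite{Reic79}.
Suppose that $x$ and $x+v$ are weak sequential cluster points, with
$v\neq0$, and center at $x$ as in Step~1. By \ref{a:1b},
$v=U_{0,n}(\sum_i\omega_iU_{i,\ell_i(n)}v)$ for large $n$. The
reasoning of Step~2, applied to constant sequences, shows that
$U_{0,n}$ and every $U_{i,\ell_i(n)}$ fix $v$.

Take $k$ large and set $p=\max N_k$. Define $V_n=\Id$ for $n\leq p$
and
\begin{equation}
(\forall n\geq p)\quad V_{n+1}
=U_{0,n}\circ\sum_i\omega_i\,U_{i,\ell_i(n)}\circ V_{\ell_i(n)}.
\end{equation}
These operators are nonexpansive and fix $0$ and $v$. Applying
Lemma~\ref{l:1}\ref{l:1iv} to $\xi_n=\|y_n-V_ny_p\|$ gives
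$\sup_{n\geq p}\xi_n\leq D_k+\sum_{l\geq k}\eta_l/\om$, which tends to
$0$ as $k\to+\infty$. By \ref{t:1i}, so does
$\sup_{n\geq p}(\|y_p\|-\|V_ny_p\|)$. According to
\cite[Lemma~1.1]{Bruc79}, for every closed ball $B$ there is a
continuous strictly increasing function $\phi$, with $\phi(0)=0$, such
that
\begin{equation}
\phi\big(\|tVy+(1-t)Vz-V(ty+(1-t)z)\|\big)\leq\|y-z\|-\|Vy-Vz\|
\end{equation}
for all nonexpansive $V\colon B\to\XX$, all $y,z\in B$, and all
$t\in[0,1]$. Taking $y=y_p$ and $z=0$, we obtain, as $k\to+\infty$ and
uniformly in $n\geq p$,
\begin{equation}
\|ty_n-v\|\leq\|V_n(ty_p)-V_nv\|+o(1)\leq\|ty_p-v\|+o(1).
\end{equation}
In view of \eqref{e:diam}, $(\|v-ty_n\|)_{n\in\NN}$ therefore
converges for every $t\in[0,1]$. Let $f$ be the derivative of the norm
at $v$. Then $\|v-ty_n\|=\|v\|-tf(y_n)+o(t)$ as $t\downarrow0$,
uniformly in $n$. Hence $(f(y_n))_{n\in\NN}$ converges. But $f(0)=0$
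and $f(v)=\|v\|$ are both cluster points of this sequence, a
contradiction. Since $\XX$ is reflexive, weak convergence follows.

\ref{t:1vii}: We have
$\|y_{n+1}\|\leq\rho_0\sum_i\omega_i\rho_i\|y_{\ell_i(n)}\|$ for large
$n$. Lemma~\ref{l:1}\ref{l:1iv}, used with the weights
$\rho_0\omega_i\rho_i/\rho$, gives $M_{k+1}\leq\rho M_k$ for large
$k$. As $x\in F$ is arbitrary, $F$ is a singleton.
\end{proof}

\begin{remark}
Under \eqref{e:K}, each sweep has at most $K$ elements. Then
\ref{a:1c} is vacuous and \ref{t:1vii} gives the rate $O(\rho^{n/K})$.
Moreover, the errors in \cite{CG21} are summable and hence satisfy
\ref{a:1a}. Thus Theorem~\ref{t:1} contains
\cite[Theorem~3.1]{CG21}, item by item.
\end{remark}

\begin{corollary}
\label{c:1}
Let $\XX$ be a uniformly convex Banach space that has Opial's property
or a Fr\'echet differentiable norm. Suppose that $T_0,\ldots,T_m$ are
averaged, $F\neq\varnothing$, the control is fair, and \ref{a:1a}
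holds. Then the sequence generated by \eqref{e:alg} with $T_{i,n}=T_i$
converges weakly to a point in $F$.
\end{corollary}
\begin{proof}
Theorem~\ref{t:1}\ref{t:1v} gives $x_n-Tx_n\to0$. In a uniformly
convex space, this implies that every weak sequential cluster point is
a fixed point of the nonexpansive operator $T$ \cite{Brow68}. Apply
Theorem~\ref{t:1}\ref{t:1vi}.
\end{proof}

Condition \ref{a:1c} cannot be deleted for any control with unbounded
sweeps.

\begin{example}
\label{ex:2}
Take a fair control with
$\sup_k\operatorname{card}N_k=+\infty$. Then there is an error-free
instance of \eqref{e:alg} on $\RR$, with $1/2$-averaged operators that
satisfy \ref{a:1b}, for which conclusions \ref{t:1i} and \ref{t:1iv}
of Theorem~\ref{t:1} fail.
\end{example}
\begin{proof}
Consider the Markov chain on $\NN$ that jumps from $a\geq1$ to $a_i$
with probability $\omega_i$ and stops at $0$. Let $\pi_{n,l}$ be the
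probability that it visits $l$ when started at $n$. By
Lemma~\ref{l:1}\ref{l:1iii}, from each state in $N_{k+1}$ it leaves
that sweep for good with probability at least $\om$. Hence
$\sum_{l\in N_{k+1}}\pi_{n,l}\leq1/\om$. Along a suitable subsequence
of indices $n$, $\pi_{n,l}\to\pi_l$ for every $l$, and
$\liminf\pi_l=0$ because the sweeps are unbounded. We can thus choose
$0<p_1<q_1<p_2<q_2<\cdots$ such that $\pi_{p_s}<2^{-s-1}$ and
$\sum_{r\leq s}\pi_{q_s,p_r}\leq1/2$.

Let $T_0=0$ and, for $i\in I$, let $T_i=T_{i,n}=\Id$. Let $T_{0,n}=0$
if $n+1\in\{p_s\}_{s\geq1}$, and $T_{0,n}=\Id$ otherwise. Start from
$x_0=t_{i,-1}=1$. Then $F=\{0\}$, and $x_n$ is the probability that
the chain started at $n$ avoids $\{p_s\}_{s\geq1}$. Hence $x_{p_s}=0$,
whereas $\max_{i\in I}x_{\ell_i(p_s)}\geq x_{q_s}\geq1/2$.
\end{proof}

We turn to rates. These need no geometric assumption on the norm.

\begin{theorem}
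\label{t:2}
Let $\XX$ be any normed space, let $(I_n)_{n\in\NN}$ be any control,
and suppose that $T_i$ is $\alpha_i$-averaged for every
$i\in\{0\}\cup I$. Run \eqref{e:alg} with $T_{i,n}=T_i$ and without
errors. Set $\beta=(1-\alpha_0)\min_{i\in I}(1-\alpha_i)$. Then:
\begin{enumerate}
\item
\label{t:2i}
For every $y\in\XX$ and every $n\geq1$,
\begin{equation}
\label{e:rate}
\|x_n-Tx_n\|\leq\|y-Ty\|
+\frac{6\max_{i\in I}\|t_{i,0}-T_iy\|}{\sqrt{\beta h_n}}.
\end{equation}
In particular, if $F\neq\varnothing$ and $t_{i,0}=T_ix_0$ for every
$i\in I$, then $\|x_n-Tx_n\|\leq6d_F(x_0)/\sqrt{\beta h_n}$.
\item
\label{t:2ii}
If the control is fair, then $\|x_n-Tx_n\|\to\inf_{y\in\XX}\|y-Ty\|$.
\item
\label{t:2iii}
If the control is fair, $F\neq\varnothing$, and $(x_n)_{n\in\NN}$ has
a strong cluster point, then it converges strongly to a point in $F$.
\item
\label{t:2iv}
Suppose that $\XX$ is complete, the control is fair,
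$F\neq\varnothing$, and there exists $\kappa>0$ such that
$d_F(x_n)\leq\kappa\|x_n-Tx_n\|$ for every $n\geq1$. Then
$\|x_n-x\|=O(\theta^{h_n})$ for some $x\in F$ and some
$\theta\in\zeroun$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $i\in I$ and $a\geq1$, set
\begin{equation}
\label{e:s}
s_{i,0}=t_{i,0},\quad s_{i,a}=T_ix_a,\quad
z_a=\sum_i\omega_is_{i,a_i},\quad
r_a=\sum_i\omega_i\|s_{i,a}-s_{i,a_i}\|.
\end{equation}
Then $t_{i,a-1}=s_{i,a_i}$, $x_a=T_0z_a$, and $\|x_a-Tx_a\|\leq r_a$.

\ref{t:2i}: We show that the right-hand side of \eqref{e:rate} bounds
$r_n$. Write $T_i=(1-\alpha_i)\Id+\alpha_iQ_i$ with $Q_i$
nonexpansive. Then
$T_i\circ T_0=(1-\alpha_i)(1-\alpha_0)\Id+(1-\alpha_i)\alpha_0Q_0
+\alpha_iQ_i\circ T_0$, which has the form $\beta\Id+(1-\beta)R_i$
with $R_i$ nonexpansive. We are thus in the setting of
Proposition~\ref{p:1}.

To verify \eqref{e:growth}, set $\nu=\|y-Ty\|$ and
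$\delta=\max_{i\in I}\|t_{i,0}-T_iy\|$, and consider the orbit
$x'_0=y$, $x'_a=T_0(\sum_i\omega_iT_ix'_{a_i})$. By induction,
$\|s_{i,n}-T_ix'_n\|\leq\delta$ for all $i$ and $n$. Moreover,
$\|x'_1-x'_0\|=\nu$ and
$\|x'_{a+1}-x'_a\|\leq\sum_{i\in I_a}\omega_i\|x'_a-x'_{a_i}\|$.
Induction and Lemma~\ref{l:1}\ref{l:1i} then give
$\|x'_{n+1}-x'_n\|\leq\nu(h_{n+1}-h_n)$ for all $n$. Hence
\eqref{e:growth} holds for every $\Delta>2\delta$, and
Proposition~\ref{p:1} yields $r_n\leq\nu+6\delta/\sqrt{\beta h_n}$.

\ref{t:2ii}: Combine \ref{t:2i} and Lemma~\ref{l:1}\ref{l:1vi}.

\ref{t:2iii}: For $x\in F$, the sequence
$(\max_{i\in I}\|t_{i,n}-T_ix\|)_{n\in\NN}$ is nonincreasing and its
$n$th term dominates $\|x_{n+1}-x\|$. Since
$t_{i,p}\in\{t_{i,p-1},T_ix_p\}$, we get
\begin{equation}
\label{e:trap}
(\forall n>p\geq1)\quad\|x_n-x\|\leq\max_{i\in I}\|t_{i,p}-T_ix\|
\leq r_p/\om+\|x_p-x\|.
\end{equation}
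As $r_p\to0$, a strong cluster point lies in $F$, and it is the limit
by \eqref{e:trap}.

\ref{t:2iv}: Set $C=\kappa+1/\om$ and let $p\geq1$. The infimum over
$x\in F$ of the last term in \eqref{e:trap} is at most $Cr_p$. In
particular, $\operatorname{diam}\{x_n\mid n>p\}\leq2Cr_p$. By
induction, the clock of the control $(I_{p+n})_{n\in\NN}$ dominates
$(h_{p+n}-h_p)_{n\in\NN}$. Applying the bound on $r_n$ to the iteration
restarted at $p$, we get $r_n\leq r_p/2$ as soon as
$h_n-h_p\geq L:=144C^2/\beta$. Since the increments of $h$ are at most
$1$, there exist $1=p_0<p_1<\cdots$ with $h_{p_s}\leq1+s(L+1)$ and
$r_{p_s}\leq2^{-s}r_1$. The claim follows, with $\theta=2^{-1/(L+1)}$.
\end{proof}

The exponent $1/2$ in \eqref{e:rate} cannot be raised, even in the
plane.

\begin{example}
\label{ex:3}
Suppose that $h_a-h_{a_i}\leq\mu$ for all $a\geq1$ and $i\in I$. This
holds with $\mu=K$ under \eqref{e:K}, and with $\mu=e$, for every $m$,
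under the cyclic control with equal weights. Then, for every $N\geq1$,
there are $1/2$-averaged operators on the Euclidean plane and an
initialization with $t_{i,0}=T_ix_0$ and $d_F(x_0)=1$ such that
$\|x_N-Tx_N\|\geq2/(5\sqrt{\mu h_N})$.
\end{example}
\begin{proof}
The value $\mu=K$ comes from Lemma~\ref{l:1}\ref{l:1i}. In the cyclic
case, $h_{n+1}-h_n=(h_n-h_{\max\{n-m,0\}})/m$ for $n\geq1$. Hence
$h_n=(1+1/m)^{n-1}\leq e$ for $1\leq n\leq m$ and, by induction,
$h_n-h_{\max\{n-m,0\}}\leq e$ for all $n$.

Now identify the plane with $\mathbb C$, and set
$\theta=(\mu h_N)^{-1/2}\leq1$ and
$\zeta=(1+e^{2\mathrm i\theta})/2=e^{\mathrm i\theta}\cos\theta$. Take
$T_0=\Id$, $T_i=\zeta\Id$ for $i\in I$, and $x_0=1$. Then
$x_a=\zeta\sum_i\omega_ix_{a_i}$. Put $v_n=e^{\mathrm i\theta h_n}$.
With respect to the weights, the numbers $1-h_a+h_{a_i}$ have mean $0$
and variance at most $\mu-1$. Therefore
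\begin{equation}
\Big|v_a-\zeta\sum_i\omega_iv_{a_i}\Big|
=\Big|1-\cos\theta\sum_i\omega_i
e^{\mathrm i\theta(1-h_a+h_{a_i})}\Big|
\leq\frac{\theta^2}{2}+\frac{(\mu-1)\theta^2}{2}.
\end{equation}
By induction, $|x_n-v_n|\leq\mu\theta^2h_n/2$. Hence $|x_N|\geq1/2$
and $|x_N-Tx_N|=|x_N|\sin\theta\geq2\theta/5$.
\end{proof}

To go faster, we keep the template \eqref{e:alg} and insert a Halpern
anchor \cite{Halp67} in $T_{0,n}$. Its weight is read from the clock.
Since $h_{n+1}$ depends only on $I_0,\ldots,I_n$, the control need not
be known in advance.

\begin{theorem}
\label{t:3}
Let $\XX$ be any normed space, let $(I_n)_{n\in\NN}$ be any control,
and let $x$ be a solution to Problem~\ref{prob:1}. Iterate
\begin{equation}
\label{e:anchor}
\begin{array}{l}
\text{for}\;n=0,1,\ldots\\
\left\lfloor
\begin{array}{l}
t_{i,n}=T_ix_n\quad(i\in I_n)\\
t_{i,n}=t_{i,n-1}\quad(i\in I\smallsetminus I_n)\\
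y_{n+1}=T_0\big(\sum_i\omega_it_{i,n}\big)\\
\lambda_{n+1}=3/(h_{n+1}+3)\\
x_{n+1}=\lambda_{n+1}x_0+(1-\lambda_{n+1})y_{n+1},
\end{array}
\right.
\end{array}
\end{equation}
and set $\delta=\max\{\|x_0-x\|,\max_{i\in I}\|t_{i,0}-T_ix\|\}$. Then:
\begin{enumerate}
\item
\label{t:3i}
For every $n\geq1$,
\begin{equation}
\|x_n-Tx_n\|\leq\frac{12\delta}{h_n+3}\quad\text{and}\quad
\sum_i\omega_i\|t_{i,n-1}-T_ix_n\|\leq\frac{6\delta}{h_n}.
\end{equation}
\item
\label{t:3ii}
If $\XX$ is a uniformly smooth Banach space and the control is fair,
then $(x_n)_{n\in\NN}$ converges strongly to a point in $F$. In a
Hilbert space, this point is $\proj_Fx_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:3i}: Define $s_{i,n}$ as in \eqref{e:s}. By induction,
$\|x_n-x\|$, $\|y_{n+1}-x\|$, and $\|s_{i,n}-T_ix\|$ never exceed
$\delta$. We prove by induction on $a\geq1$ that
\begin{equation}
\label{e:chord}
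(\forall i\in I)(\forall b\in\{0,\ldots,a\})\quad
\|s_{i,a}-s_{i,b}\|\leq6\delta\,\frac{h_a-h_b}{h_a}.
\end{equation}
This is clear if $b\in\{0,a\}$. Otherwise, set $g=h_a-h_b$,
$p_i=h_a-h_{a_i}$, $q_i=h_b-h_{b_i}$, and
$g_i=h_{a_i}-h_{b_i}=g-p_i+q_i$. These numbers are nonnegative, and
\eqref{e:clock} gives $\sum_i\omega_ip_i=\sum_i\omega_iq_i=1$ and
$\sum_i\omega_ig_i=g$. Let $J=\{i\mid a_i\neq b_i\}$. For $i\in J$,
Lemma~\ref{l:1}\ref{l:1ii} gives $h_{a_i}\geq h_b$, that is,
$p_i\leq g$. Hence $g_ip_i\leq(g+q_i)p_i\leq g(p_i+q_i)$ and
\begin{equation}
\frac{g_i}{h_{a_i}}=\frac{g_i}{h_a}+\frac{g_ip_i}{h_ah_{a_i}}
\leq\frac{g_i}{h_a}+\frac{g(p_i+q_i)}{h_ah_b}.
\end{equation}
The induction hypothesis therefore yields
\begin{equation}
\|y_a-y_b\|\leq\sum_{i\in J}\omega_i\|s_{i,a_i}-s_{i,b_i}\|
\leq\frac{6\delta g}{h_a}\cdot\frac{h_b+2}{h_b}.
\end{equation}
Since
$x_a-x_b=(\lambda_b-\lambda_a)(y_a-x_0)+(1-\lambda_b)(y_a-y_b)$, we
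obtain
\begin{equation}
\|x_a-x_b\|\leq\frac{6\delta g}{(h_a+3)(h_b+3)}
+\frac{6\delta g}{h_a}\cdot\frac{h_b+2}{h_b+3}
\leq\frac{6\delta g}{h_a},
\end{equation}
and \eqref{e:chord} follows. Taking $b=a_i$ in \eqref{e:chord} and
averaging over $i$ gives the second inequality in \ref{t:3i}. In turn,
\begin{equation}
\|x_n-Tx_n\|\leq\lambda_n\|x_0-Tx_n\|+(1-\lambda_n)\|y_n-Tx_n\|
\leq2\delta\lambda_n+(1-\lambda_n)\frac{6\delta}{h_n}
=\frac{12\delta}{h_n+3}.
\end{equation}

\ref{t:3ii}: We combine the classical argument of \cite{Shio97,Xu02}
with Lemma~\ref{l:1}. Let $\mathsf j$ be the normalized duality
mapping, which is uniformly continuous on bounded sets. For
$t\in\zeroun$, let $u_t$ be the solution to $u_t=tx_0+(1-t)Tu_t$. As
$t\downarrow0$, $u_t$ converges strongly to a point $u\in F$
\cite{Reic80}, which is $\proj_Fx_0$ in a Hilbert space \cite{Brow67}.
Pairing
\begin{equation}
u_t-x_n=t(x_0-u_t)+t(u_t-x_n)+(1-t)(Tu_t-Tx_n)+(1-t)(Tx_n-x_n)
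\end{equation}
with $\mathsf j(u_t-x_n)$ gives
$t\langle x_0-u_t,\mathsf j(x_n-u_t)\rangle
\leq\|x_n-Tx_n\|\,\|x_n-u_t\|$. Let $n\to+\infty$, using \ref{t:3i},
and then let $t\downarrow0$. We get
$\limsup\langle x_0-u,\mathsf j(x_n-u)\rangle\leq0$. On the other
hand, for large $a$,
\begin{equation}
\|x_a-u\|^2\leq(1-\lambda_a)\sum_i\omega_i\|x_{a_i}-u\|^2
+2\lambda_a\langle x_0-u,\mathsf j(x_a-u)\rangle.
\end{equation}
Fix $\varepsilon>0$ and set $\xi_n=\max\{\|x_n-u\|^2-\varepsilon,0\}$.
Then $\xi_a\leq(1-\lambda_a)\sum_i\omega_i\xi_{a_i}$ for large $a$. By
Lemma~\ref{l:1}\ref{l:1iv},
$\max_{N_{k+1}}\xi\leq(1-\min_{N_{k+1}}\lambda)\max_{N_k}\xi$ for large
$k$. Lemma~\ref{l:1}\ref{l:1v} gives $\max_{N_k}h=O(k)$, and hence
$\sum_k\min_{N_{k+1}}\lambda=+\infty$. Thus $\xi_n\to0$. Since
$\varepsilon$ is arbitrary, $x_n\to u$.
\end{proof}

We now show that the clock is intrinsic to the problem. A
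\emph{deterministic block method} knows $T_0$ and the weights, and it
proceeds in rounds. In round $n$, on the basis of the answers received
so far, it selects an estimate $x_n$, a nonempty block $I_n$, and a
finite set $P_n\subset\XX$. It then receives $T_iy$ for all $i\in I_n$
and $y\in P_n$. The blocks may be prescribed or chosen adaptively. The
proof below uses a resisting oracle in the manner of \cite{Nemi83};
for $m=1$, lower bounds of order $1/n$ appear in \cite{Cont23,Park22}.

\begin{theorem}
\label{t:4}
Let $\XX$ be the space of bounded sequences $y=(y^{(l)})_{l\in\NN}$ of
elements of $\ell^2$, with the supremum norm, and let $T_0=\Id$. For
every deterministic block method, there exist affine nonexpansive
operators $(T_i)_{i\in I}$ with a common fixed point of norm $1$ such
that
\begin{equation}
(\forall n\in\NN)\quad\|x_n-Tx_n\|\geq\frac{1}{h_n+1},
\end{equation}
where $(h_n)_{n\in\NN}$ is the clock of the blocks used by the method.
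\end{theorem}
\begin{proof}
For unit vectors $(v_l)_{l\in\NN}$ in $\ell^2$ to be chosen, define
\begin{equation}
\label{e:hard}
(T_iy)^{(0)}=v_0\quad\text{and}\quad(\forall a\geq1)\quad
(T_iy)^{(a)}=\langle y^{(a_i)},v_{a_i}\rangle v_a.
\end{equation}
Each $T_i$ is affine and nonexpansive, and it fixes $(v_l)_{l\in\NN}$.
We select the vectors while running the method. Once $x_n$, $I_n$, and
$P_n$ are announced, choose $v_n$ orthogonal to $y^{(n)}$ for every
$y\in\{x_n\}\cup P_0\cup\cdots\cup P_n$. For $i\in I_n$ and
$y\in P_n$, return the vector whose components of index at most $n$ are
given by \eqref{e:hard} and whose other components vanish. This
involves only data that are already fixed. The answer agrees with the
final operator $T_i$: if $a>n$, then $a_i\geq n$ because $i\in I_n$,
and so $v_{a_i}$ is orthogonal to $y^{(a_i)}$.

Now fix $n$ and set $r=\|x_n-Tx_n\|$ and
$\xi_l=1-\langle x_n^{(l)},v_l\rangle$. By \eqref{e:hard},
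$\xi_0\leq r$ and $\xi_a\leq\sum_i\omega_i\xi_{a_i}+r$ for every
$a\geq1$. Comparison with \eqref{e:clock} gives $\xi_l\leq r(h_l+1)$
for every $l$. Since $\xi_n=1$, the proof is complete.
\end{proof}

\begin{remark}
Consider the instances of Problem~\ref{prob:1}, over all normed
spaces, that have a solution $x$ with $\|x\|\leq1$ and
$\max_{i\in I}\|T_ix\|\leq1$. Starting \eqref{e:anchor} from
$x_0=t_{i,-1}=0$ gives $\delta\leq1$. Hence, for every control and
every $n\geq1$, the smallest residual that a deterministic method can
guarantee on this class lies between $1/(h_n+1)$ and $12/(h_n+3)$. In
particular, fairness is necessary for any such method to succeed on
the whole class. We do not claim that the numerical constants in
Theorems~\ref{t:2}--\ref{t:4} are sharp, and Theorem~\ref{t:4} makes no
assertion about randomized methods or about Hilbert spaces.
\end{remark}

\section{Applications}
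\label{sec:4}

\subsection{Common zeros of accretive operators}

Recall that $A\colon\XX\to2^{\XX}$ is $m$-accretive if, for every
$\gamma>0$, $J_{\gamma A}$ is a nonexpansive operator defined on all
of $\XX$.

\begin{corollary}
Let $\XX$ be as in Corollary~\ref{c:1} and let $(A_i)_{i\in I}$ be
$m$-accretive operators with
$Z=\bigcap_{i\in I}\zer A_i\neq\varnothing$. Let
$\varepsilon\in\zeroun$ and take parameters
$\gamma_{i,n}\in[\varepsilon,1/\varepsilon]$. Run \eqref{e:alg} with a
fair control, errors that satisfy \ref{a:1a}, $T_{0,n}=\Id$, and
$T_{i,n}=(\Id+J_{\gamma_{i,n}A_i})/2$. Then $(x_n)_{n\in\NN}$ converges
weakly to a point in $Z$.
\end{corollary}
\begin{proof}
Set $T_0=\Id$ and $T_i=(\Id+J_{A_i})/2$. Strict convexity gives $F=Z$,
so \ref{a:1b} holds. If $p=J_{\gamma A_i}y$, then
$p=J_{\gamma'A_i}(p+(\gamma'/\gamma)(y-p))$, and therefore
\begin{equation}
\label{e:res}
\|y-J_{\gamma'A_i}y\|\leq(2+\gamma'/\gamma)\|y-J_{\gamma A_i}y\|.
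\end{equation}
This implies \ref{a:1c}. Items \ref{t:1ii} and \ref{t:1iv} of
Theorem~\ref{t:1}, together with \eqref{e:res}, give $x_n-T_ix_n\to0$
for every $i\in I$. We conclude as in Corollary~\ref{c:1}.
\end{proof}

\subsection{Anchored forward-backward splitting}

\begin{problem}
\label{prob:2}
Let $\XX$ be a Hilbert space, let $A_0\colon\XX\to2^{\XX}$ be maximally
monotone, let $\chi>0$, and let $(A_i)_{i\in I}$ be $\chi$-cocoercive
operators on $\XX$. Find a zero of $A=A_0+\sum_i\omega_iA_i$, assuming
that one exists.
\end{problem}

For this problem, \cite[Section~4.2]{CG21} gives weak convergence, with
strong convergence under demiregularity and a rate under strong
monotonicity. Neither hypothesis is needed below.

\begin{proposition}
In Problem~\ref{prob:2}, set $Z=\zer A$ and let
$\gamma\in\left]0,2\chi\right]$. Run \eqref{e:anchor} with a fair
control, $T_0=J_{\gamma A_0}$, $T_i=\Id-\gamma A_i$, and
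$t_{i,-1}=T_ix_0$. Then $x_n\to\proj_Zx_0$, $y_n\to\proj_Zx_0$, and
\begin{equation}
(\forall n\geq1)\quad
\inf_{u\in Ay_n}\|u\|\leq\frac{12\,d_Z(x_0)}{\gamma h_n}.
\end{equation}
\end{proposition}
\begin{proof}
The operators $T_0,\ldots,T_m$ are nonexpansive and $F=Z$. Apply
Theorem~\ref{t:3} with $x=\proj_Zx_0$, so that $\delta=d_Z(x_0)$. We
have $\|x_n-y_n\|=\lambda_n\|x_0-y_n\|\leq6\delta/h_n$. By definition
of the resolvent,
$\gamma^{-1}\sum_i\omega_i(t_{i,n-1}-T_iy_n)\in Ay_n$, and the norm of
this vector is at most $\gamma^{-1}(6\delta/h_n+\|x_n-y_n\|)$.
\end{proof}

\subsection{Average-reward dynamic programming}

In our last application, the natural norm is polyhedral and the
operators need not be averaged.

\begin{problem}
\label{prob:3}
A Markov decision process has finite state and action sets $S$ and
$U$. Before each decision, a scenario $i\in I$ is drawn independently
with probability $\omega_i$ and observed. It determines the rewards
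$c_i$ and the transition probabilities $\pi_i$. For $x\in\RR^S$, set
\begin{equation}
(T_ix)(s)=\max_{u\in U}\Big(c_i(s,u)
+\sum_{s'\in S}\pi_i(s'\mid s,u)x(s')\Big),
\end{equation}
and let $T=\sum_i\omega_iT_i$. Assuming that $Tx=x+g\mathbf1$ for some
$x\in\RR^S$ and $g\in\RR$, compute the optimal gain $g$.
\end{problem}

Anchored value iteration with full updates is studied in \cite{Lee25}.
Here the scenarios may be refreshed in any order. We write
$\operatorname{sp}y=\max y-\min y$.

\begin{corollary}
In Problem~\ref{prob:3}, run \eqref{e:anchor} with any control,
$T_0=\Id$, and $t_{i,-1}=T_ix_0$. Then
$\|Tx_n-x_n-g\mathbf1\|_\infty\leq12\operatorname{sp}(x_0-x)/(h_n+3)$
for every $n\geq1$.
\end{corollary}
\begin{proof}
Each $T_i$ preserves the order and commutes with the addition of
constants. It therefore induces a nonexpansive operator on
$\RR^S/\RR\mathbf1$, normed by $\operatorname{sp}$.
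Theorem~\ref{t:3}\ref{t:3i} gives the announced bound for
$\operatorname{sp}(Tx_n-x_n)$. Evaluating $Tx_n-x_n$ at a maximizer
and at a minimizer of $x_n-x$ shows that
$\min(Tx_n-x_n)\leq g\leq\max(Tx_n-x_n)$, and the claim follows.
\end{proof}

\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}
\small

\bibitem{Bail96}
J.-B. Baillon and R. E. Bruck, The rate of asymptotic regularity is
$O(1/\sqrt n)$, \emph{Lecture Notes in Pure and Appl. Math.} 178
(1996), 51--81.

\bibitem{Brow67}
F. E. Browder, Convergence of approximants to fixed points of
nonexpansive nonlinear mappings in Banach spaces, \emph{Arch. Rational
Mech. Anal.} 24 (1967), 82--90.

\bibitem{Brow68}
F. E. Browder, Semicontractive and semiaccretive nonlinear mappings in
Banach spaces, \emph{Bull. Amer. Math. Soc.} 74 (1968), 660--665.

\bibitem{Bruc79}
R. E. Bruck, A simple proof of the mean ergodic theorem for nonlinear
contractions in Banach spaces, \emph{Israel J. Math.} 32 (1979),
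107--116.

\bibitem{Cai24}
X. Cai, A. Alacaoglu, and J. Diakonikolas, Variance reduced Halpern
iteration for finite-sum monotone inclusions, \emph{Proc. ICLR}, 2024.

\bibitem{CG21}
P. L. Combettes and L. E. Glaudin, Solving composite fixed point
problems with block updates, \emph{Adv. Nonlinear Anal.} 10 (2021),
1154--1177; arXiv:2005.10235.

\bibitem{Comi14}
R. Cominetti, J. A. Soto, and J. Vaisman, On the rate of convergence
of Krasnosel'ski\u{\i}--Mann iterations and their connection with sums
of Bernoullis, \emph{Israel J. Math.} 199 (2014), 757--772.

\bibitem{Cont23}
J. P. Contreras and R. Cominetti, Optimal error bounds for
non-expansive fixed-point iterations in normed spaces, \emph{Math.
Program.} 199 (2023), 343--374.

\bibitem{Cran71}
M. G. Crandall and T. M. Liggett, Generation of semi-groups of
nonlinear transformations on general Banach spaces, \emph{Amer. J.
Math.} 93 (1971), 265--298.

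\bibitem{Defa14}
A. Defazio, T. Caetano, and J. Domke, Finito: A faster, permutable
incremental gradient method for big data problems, \emph{Proc. ICML},
2014.

\bibitem{Halp67}
B. Halpern, Fixed points of nonexpanding maps, \emph{Bull. Amer. Math.
Soc.} 73 (1967), 957--961.

\bibitem{Huan21}
X. Huang, K. Yuan, X. Mao, and W. Yin, Improved analysis and rates for
variance reduction under without-replacement sampling orders,
\emph{Proc. NeurIPS}, 2021; arXiv:2104.12112.

\bibitem{Ishi76}
S. Ishikawa, Fixed points and iteration of a nonexpansive mapping in a
Banach space, \emph{Proc. Amer. Math. Soc.} 59 (1976), 65--71.

\bibitem{Lee25}
J. Lee and E. K. Ryu, Optimal non-asymptotic rates of value iteration
for average-reward Markov decision processes, \emph{Proc. ICLR}, 2025.

\bibitem{Mair15}
J. Mairal, Incremental majorization-minimization optimization with
application to large-scale machine learning, \emph{SIAM J. Optim.} 25
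(2015), 829--855.

\bibitem{Mish20}
K. Mishchenko, F. Iutzeler, and J. Malick, A distributed flexible
delay-tolerant proximal gradient algorithm, \emph{SIAM J. Optim.} 30
(2020), 933--959.

\bibitem{Nemi83}
A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method
Efficiency in Optimization}, Wiley, New York, 1983.

\bibitem{Nguy25}
N. Nguyen-Trung and Q. Tran-Dinh, A class of accelerated
fixed-point-based methods with delayed inexact oracles and its
applications, preprint, 2025.

\bibitem{Park22}
J. Park and E. K. Ryu, Exact optimal accelerated complexity for
fixed-point iterations, \emph{Proc. ICML}, 2022.

\bibitem{Reic79}
S. Reich, Weak convergence theorems for nonexpansive mappings in
Banach spaces, \emph{J. Math. Anal. Appl.} 67 (1979), 274--276.

\bibitem{Reic80}
S. Reich, Strong convergence theorems for resolvents of accretive
operators in Banach spaces, \emph{J. Math. Anal. Appl.} 75 (1980),
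287--292.

\bibitem{Saba17}
S. Sabach and S. Shtern, A first order method for solving convex
bilevel optimization problems, \emph{SIAM J. Optim.} 27 (2017),
640--660.

\bibitem{Shio97}
N. Shioji and W. Takahashi, Strong convergence of approximated
sequences for nonexpansive mappings in Banach spaces, \emph{Proc.
Amer. Math. Soc.} 125 (1997), 3641--3645.

\bibitem{Xu02}
H.-K. Xu, Iterative algorithms for nonlinear operators, \emph{J.
London Math. Soc.} 66 (2002), 240--256.

\end{thebibliography}
\end{document}
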